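\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\begin{document}

\title{Active learning of random tapering multi-layer binary perceptrons at one query per weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multi-layer binary perceptron is a fully connected feed-forward network whose weights and neural states all take the values $\pm1$. A student who submits Ising patterns to such a teacher and sees only the output bit needs asymptotically at least one query per weight to reconstruct it. We prove that this limit is reached in polynomial time when the weights are random, the labels are noise-free, the depth is any fixed number, and the widths are strictly decreasing positive powers of the number $N$ of inputs. With probability tending to one, all $W$ weights are inferred without error, up to the symmetries of the network, from $(1+o(1))W$ designed patterns. In particular this holds for the fully connected committee machine with up to $N^{1-\epsilon}$ hidden units. Beyond $\sqrt N$ hidden units a single spin flip switches many of them at once. We separate their contributions using a vanishing fraction of the queries, after which each weight can be read from a single label.
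\end{abstract}

\maketitle

\section{Introduction}

A multi-layer binary perceptron has $N_0=N$ input units, hidden layers of $N_1,\dots,N_{L-1}$ units, and $N_L=1$ output unit. All widths are odd, so no field vanishes. A pattern $\xi\in\{\pm1\}^N$ receives the label
\begin{equation}
\sigma(\xi)=\sign\bigl(T^L\sign(T^{L-1}\cdots\sign(T^1\xi)\cdots)\bigr),
\end{equation}
where $T^\ell$ is an $N_\ell\times N_{\ell-1}$ matrix with entries $\pm1$. In the teacher--student scenario~\cite{Engel} the $W=\sum_\ell N_\ell N_{\ell-1}$ weights are independent fair signs. The student knows the widths, submits $P$ patterns of her own design, and observes their labels. Permuting the units of a hidden layer does not change $\sigma$, and neither does reversing all weights into and out of a hidden unit. Error-free inference means finding the weights up to these symmetries. Since a label is one bit, the pattern density $\alpha=P/W$ cannot be asymptotically smaller than $1$.

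Without hidden layers, the predicted threshold for error-free inference from random patterns is $\alpha\approx1.245$~\cite{Gyorgyi}. Designed patterns were first studied as a way of lowering the generalization error~\cite{Kinzel,Seung}. Zhou~\cite{Zhou} asked how close they can bring error-free inference to $\alpha=1$. He showed that about $N+\log_2N$ queries suffice: bisection locates a pattern with field $\pm1$, and each spin flip of this pattern then reveals one weight. He named the multi-layered system as the next challenge.

Hidden layers make passive learning much harder. Already for the committee machine ($L=2$), statistical physics predicts a wide range of densities in which the hidden units are determined by the data but are not found by message passing~\cite{Schwarze,Aubin}. Most query algorithms for such networks need real-valued inputs, which allow a point to be placed on the boundary of a single unit. This applies to Baum's algorithm for threshold units~\cite{Baum}, to the extraction of ReLU networks from real outputs~\cite{Rolnick,Chen,DanielyGranot} or from labels~\cite{Carlini}, and to recent work on polynomial networks~\cite{Tang}. With binary inputs, polynomial-time learning is known for networks with non-overlapping receptive fields~\cite{Hancock}. Random networks of fixed depth with Lipschitz activations can be learned to any constant accuracy~\cite{DSV}, while random sign networks of super-logarithmic depth are hard for statistical-query algorithms~\cite{Das}. None of these works reaches one query per weight for a fully connected binary network.

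Ising inputs cause a specific difficulty. A spin flip moves every field by $2$, so it switches about $N_1/\sqrt N$ units of the first hidden layer. When $N_1\gg\sqrt N$, the resulting label mixes the weights of many unknown units through unknown upper layers. We show that this costs nothing to leading order.

\begin{theorem}\label{thm:main}
Fix $L\ge2$ and $0<\epsilon\le1/2$. Suppose that $N_\ell\le N_{\ell-1}^{1-\epsilon}$ for $1\le\ell\le L-1$, and that $N_{L-2}\ge N^\epsilon$. There is a randomized student, running in time polynomial in $N$, who uses at most
\begin{equation}
P=\bigl(1+O(N^{-\epsilon/20})\bigr)W
\end{equation}
Ising patterns and achieves error-free inference of the random teacher with probability tending to one as $N\to\infty$. Any student who succeeds with probability at least $1/2$ needs $P\ge(1-O(\ln N/N))W$.
\end{theorem}

For example, the widths may be $N_\ell\approx N^{a_\ell}$ with any $1>a_1>\dots>a_{L-1}>0$. The main step concerns the first layer, and it does not require the upper layers to taper.

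\begin{theorem}\label{thm:layer}
Fix $L\ge2$ and $0<\epsilon\le1/2$. Suppose that $N_1\le N^{1-\epsilon}$, that all hidden widths are at most $N^{1/\epsilon}$, and that all except possibly the last are at least $N^\epsilon$. With probability tending to one, a polynomial-time student finds the rows of $T^1$ of the random teacher, up to order and signs, from $(1+O(N^{-\epsilon/20}))NN_1$ Ising patterns.
\end{theorem}

Section~\ref{sec:critical} describes how the network responds to spin flips. In Sections~\ref{sec:probe} and~\ref{sec:separate} the student uses such responses to estimate every row of $T^1$ on only $N^{1-\epsilon/4}$ input sites. The grouping of responses in this step is adapted from overlapping-clustering algorithms for sparse dictionary learning~\cite{Arora,Agarwal}, although our responses are nonlinear in the dictionary. In Section~\ref{sec:steer} these few sites serve to steer the whole hidden layer, so that Zhou's deduction applies to one unit at a time. Section~\ref{sec:layers} reaches the upper layers by inverting the known ones, as was done for real inputs in Ref.~\cite{DanielyGranot}. Two lemmas on random networks are proved in the appendices.

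\section{Critical units and random restrictions}
\label{sec:critical}

Throughout, $N$ is large and $\Lambda=N^{\epsilon/100}$. We write $X\lesssim Y$ if $X\le(\ln N)^{O(1)}Y$, and $X\asymp Y$ if $X/Y$ lies between positive constants. An estimate holds \emph{with overwhelming probability} (w.o.p.) if, for each fixed $A$, it fails with probability at most $N^{-A}$; its constants may depend on $A$. Polynomially many such estimates hold simultaneously. In error terms $N^{-A}$, the constant $A$ can be taken as large as needed.

We use Fourier analysis on the cube~\cite{ODonnell}. Write $G(y)=\sum_B\hat G(B)y^B$ with $y^B=\prod_{j\in B}y_j$. The same polynomial defines $G$ and its derivatives $\partial_BG$ on $[-1,1]^K$. Bonami's inequality states that, for $q\ge2$,
\begin{equation}
\label{eq:bonami}
\|G\|_q^2\le\sum_Bq^{|B|}\hat G(B)^2 .
\end{equation}
We always take $q$ to be the least even integer above $\ln N$. By Markov's inequality, any random variable then satisfies $|X|=O(\|X\|_q)$ w.o.p.

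Let $G:\{\pm1\}^K\to\{\pm1\}$ be odd. A \emph{$p$-restriction} puts each coordinate into a set $R$ independently with probability $p$, and fixes the others to fair signs. This leaves a function $\Phi$ on $\{\pm1\}^R$. We denote the average over restrictions by $\E^0$ and set $\hat\Phi(B)=0$ unless $B\subseteq R$. Define
\begin{equation}
V_G(p)=\sum_B\bigl(1-(1-p)^{|B|}\bigr)\hat G(B)^2,\qquad
I^G_j(p)=\sum_{B\ni j}(1-p)^{|B|-1}\hat G(B)^2 .
\end{equation}
We omit $G$ when it is clear. Then $\E^0\Var\Phi=V(p)$ and $\E^0\hat\Phi(j)^2=pI_j(p)$. Moreover $I_j(0)$ is the probability that flipping $y_j$ changes $G$, and $V'=\sum_jI_j$. The function $V$ is increasing and concave, with $V(0)=0$ and $V(1)=1$. Hence
\begin{equation}
\label{eq:concave}
V(p)\ge p,\qquad pV'(p)\le V(p),\qquad V(tp)\le tV(p)\quad(1\le t\le 1/p).
\end{equation}

Our first lemma says that an average over patterns, for one typical matrix, behaves as if the fields were independent. There is one exception: the residue of $(T\xi)_j$ modulo $4$ is fixed by $\prod_iT_{ji}\prod_i\xi_i$. For a random $K\times n$ sign matrix $T$ and a uniform pattern $\xi$, let $[F]$ therefore denote the expectation of $F(T\xi)$ given the row products of $T$. It is an average over two \emph{sectors}, $\prod_i\xi_i=\pm1$. Within a sector the fields are independent sums of $n$ fair signs, each conditioned on its residue.

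\begin{lemma}\label{lem:self}
Fix $\eta>0$ and let $n\ge N^\eta$. Let $F:\mathbb Z^K\to\mathbb R$ be independent of $T$ with $|F|\le N^{O(1)}$, and let $B$ be a set of $O(1)$ sites. Then w.o.p.
\begin{equation}
\bigl|\E_\xi\bigl(F(T\xi)\,\xi^B\bigr)-1_{B=\emptyset}[F]\bigr|\lesssim n^{-1/2}\bigl[|F|\bigr]+N^{-A}.
\end{equation}
\end{lemma}

Let $G_\ell$ be the odd function that maps the state of layer $\ell$ to the label. Our second lemma says that its sensitivity is shared evenly among the units of that layer.

\begin{lemma}\label{lem:regular}
Assume the hypotheses of Theorem~\ref{thm:layer}. Fix $\eta>0$ and $1\le\ell<L$, and let $0<p\le N^{-\eta}$. Put $G=G_\ell$, $K=N_\ell$ and $r=\max(1,pK)$. With probability tending to one, $G$ has the following properties. For every $j$,
\begin{align}
I_j(p)&\gtrsim V(p)/(pK),\label{eq:R1}\\
I_j(0)&\lesssim V(1/K).\label{eq:R2}
\end{align}
Except with probability $N^{-A}$, a $p$-restriction satisfies
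\begin{equation}
\label{eq:R3}
|\hat\Phi(B)|\le\Lambda r^{-1/2}\Var\Phi+N^{-A}\qquad(1\le|B|\le A).
\end{equation}
\end{lemma}

Until the end of Section~\ref{sec:steer} we write $T=T^1$, $K=N_1$ and $G=G_1$. Let $p\asymp N^{-1/2}$ be the probability that a sum of $N$ fair signs equals $\pm1$, and let $r=\max(1,pK)$. Then
\begin{equation}
\label{eq:sparse}
rp=O(N^{-\epsilon}).
\end{equation}
We fix upper layers for which Lemma~\ref{lem:regular} holds at this $p$. The matrix $T$ remains uniformly random.

Call unit $j$ \emph{critical} for $\xi$ if $(T\xi)_j=\pm1$. Let $R$ be the set of critical units, and let $\Phi$ be the restriction of $G$ obtained by fixing the other units to their actual states. Write $\xi^{(i)}$ for $\xi$ with site $i$ flipped. This flip puts each critical unit $j$ into the state $-\xi_iT_{ji}$ and switches no other unit. Thus
\begin{equation}
\label{eq:flip}
\sigma(\xi^{(i)})=\Phi\bigl((-\xi_iT_{ji})_{j\in R}\bigr).
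\end{equation}
The neighbors of a pattern therefore evaluate one function $\Phi$ on the different columns of $T$.

The restriction induced by a uniform pattern is close to a $p$-restriction. For any fixed function $F$ of the restriction with values in $[0,2]$, w.o.p.
\begin{equation}
\label{eq:transfer}
\E_\xi F+N^{-A}\asymp\E^0F+N^{-A}.
\end{equation}
By Lemma~\ref{lem:self} it suffices to check this within a sector. Negating a field exchanges the residues $1$ and $3$, so each unit is critical with probability exactly $p$. The mean of its state is an alternating sum of decreasing terms, the first of which has size $p$. The non-critical states are therefore independent with means $b_j=O(p)$. Their likelihood ratio to fair signs is $\prod_j(1+b_jy_j)$. Since $Kp^2=O(N^{-\epsilon})$, Hoeffding's inequality puts this ratio in $[1/2,2]$ w.o.p.\ under both laws, which proves Eq.~(\ref{eq:transfer}).

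\section{Probing the decision boundary}
\label{sec:probe}

Let $S$ consist of the first $\lceil N^{1-\epsilon/4}\rceil$ input sites, and let $T_j$ be row $j$ restricted to $S$. For vectors indexed by $S$ write $\langle U,U'\rangle=|S|^{-1}\sum_iU_iU_i'$. Set
\begin{equation}
M=\lceil K\Lambda^{20}\rceil,\qquad k=\lceil10/\epsilon\rceil,\qquad a=\Lambda^{-2}r^{-1/2},\qquad\gamma=\Lambda^{-50}/r .
\end{equation}

The student first screens patterns. She draws a uniform $\xi$ and two independent uniform sites $i,i'\in S$. She keeps $\xi$ if $\sigma(\xi^{(i)})\ne\sigma(\xi^{(i')})$, and otherwise keeps it with probability $p$. She stops when $M$ patterns have been kept, which w.o.p.\ takes at most $2M/p$ draws. For each kept pattern she queries $\xi^{(i)}$ for all $i\in S$, computes the mean $\bar\sigma$ of these labels, and records the \emph{response vector}
\begin{equation}
U_i=-\xi_i\bigl(\sigma(\xi^{(i)})-\bar\sigma\bigr),\qquad i\in S .
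\end{equation}
The overlap of two response vectors detects shared critical units.

\begin{lemma}\label{lem:probe}
For independent uniform patterns $\xi,\xi'$, the following hold w.o.p.\ over $T,\xi,\xi'$.

(i) $|R|\lesssim r$, and $|\hat\Phi(B)|\le2\Lambda r^{-1/2}$ for $1\le|B|\le k$.

(ii) The probability of keeping $\xi$ is $\asymp\Var\Phi+p$.

(iii) $|\langle U,T_j\rangle-\hat\Phi(j)|\le\gamma\sqrt r$ for $j\in R$.

(iv) The overlap $\langle U,U'\rangle$ is within $\gamma$ of $0$ if $R\cap R'=\emptyset$, and within $\gamma$ of $\hat\Phi(j)\hat\Phi'(j)$ if $R\cap R'=\{j\}$. It is $O(\Lambda^2/r)$ if $|R\cap R'|\le k$.
\end{lemma}

\begin{proof}
The size of $R$ is binomial with mean $pK$. The rest of (i) follows from Eqs.~(\ref{eq:R3}) and~(\ref{eq:transfer}).

Condition on $\xi,\xi',T\xi,T\xi'$. This fixes $\Phi$ and $\Phi'$ and leaves the rows independent. In row $j$, the signs $T_{ji}\xi_i$ are exchangeable, with a known sum, on each of the two sets $\{i:\xi_i\xi_i'=\pm1\}$. Reveal the columns in $S$ one at a time. Given the past, the next column has independent entries. Their means $m_j$ are, up to sign, the averages of the unrevealed signs in the relevant set. Before conditioning on the fields, these are w.o.p.\ averages of at least $N/3$ fair signs. Hence w.o.p.\ all $|m_j|\le\beta:=N^{-1/2}\ln N$ at every step. We stop revealing columns if this fails.

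Let $P_\pm$ be the fraction of its inputs on which $\Phi=\pm1$, and let $f_\pm$ be the fraction of $i\in S$ with $\sigma(\xi^{(i)})=\pm1$. By Eq.~(\ref{eq:sparse}), $\beta|R|=o(1)$. So each label (\ref{eq:flip}) equals $\pm1$ with conditional probability $(1+o(1))P_\pm$. As $p|S|\ge N^{1/4}$, the Chernoff bound gives $f_\pm+p\asymp P_\pm+p$ w.o.p. The probability of keeping $\xi$ is $\asymp\min f_\pm+p$, and $\Var\Phi\asymp\min P_\pm$. This proves (ii).

Put $\kappa=N^{-3\epsilon/4}r^{-1/2}$. By Azuma's inequality, each average over $S$ considered below is w.o.p.\ within $\ln N/\sqrt{|S|}\le\kappa/\sqrt r$ of the average of its conditional means. Define $\tilde U$ like $U$, with $\hat\Phi(\emptyset)$ in place of $\bar\sigma$. Then $\tilde U_i$ is a function $\psi$ of column $i$ with $\hat\psi(\emptyset)=0$, $\hat\psi(j)=\hat\Phi(j)$, and $\hat\psi(B)=\pm\hat\Phi(B)$ for larger $B$. The Cauchy--Schwarz inequality gives
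\begin{equation}
|\partial_B\psi(m)-\hat\psi(B)|\le\bigl((1+\beta^2)^{|R|}-1\bigr)^{1/2}\le\kappa .
\end{equation}
Under the product measure with means $m$,
\begin{equation}
\E(\psi\psi')=\sum_{B\subseteq R\cap R'}\partial_B\psi(m)\,\partial_B\psi'(m)\prod_{l\in B}(1-m_l^2).
\end{equation}
Together with (i), this proves (iv) for $\tilde U,\tilde U'$, with error $O(\kappa\Lambda/\sqrt r)=o(\gamma)$ in the first two cases. Taking $\psi'$ to be entry $j$ of the column proves (iii) for $\tilde U$, with error $O(\kappa)=o(\gamma\sqrt r)$.

Finally, the conditional mean of $\tilde U_i$ is at most $\kappa$ in size. Hence $\bar\sigma-\hat\Phi(\emptyset)$ and $\langle\tilde U,\xi'\rangle$ are $O(\kappa)$, and likewise with the two patterns exchanged. Passing from $\tilde U$ to $U$ thus changes the overlaps in (iii) by $O(\kappa)$ and those in (iv) by $O(\kappa^2)$.
\end{proof}

By a union bound, Lemma~\ref{lem:probe} holds for all pairs of screened patterns. We call the kept patterns \emph{samples} and index them by $\mu$ and $\nu$. Unit $j$ is \emph{strong} in sample $\mu$ if $|\hat\Phi_\mu(j)|\ge a$.

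\begin{lemma}\label{lem:sets}
With probability tending to one:

(a) every unit is strong in at least $2r\Lambda^{17}$ samples;

(b) no two units lie together in more than $k$ of the sets $R_\mu$;

(c) no two sets $R_\mu$ share more than $k$ units;

(d) for any $k^2+1$ of the sets $R_\mu$, at most $k^2$ others meet their union in more than $k$ units.
\end{lemma}

\begin{proof}
Given $T$, the samples are independent with a common law $\Pr^*$. Write $V=V(p)$ and recall that $V\ge p$. Lemma~\ref{lem:probe}(ii), Markov's inequality and Eq.~(\ref{eq:transfer}) show that, for any prescribed event $\mathcal E$ concerning the restriction, w.o.p.
\begin{equation}
\label{eq:kept}
\Pr^*(\mathcal E)+N^{-A}\asymp V^{-1}\E^0\bigl((\Var\Phi+p)1_{\mathcal E}\bigr)+N^{-A}.
\end{equation}
Given $B\subseteq R$, the mean of $\Var\Phi$ under $\E^0$ is at most $V+\sum_{j\in B}I_j(0)$. Equations~(\ref{eq:R2}) and~(\ref{eq:concave}) give $I_j(0)\lesssim Vr/(pK)$. Hence for all $B$ with $1\le|B|\le k+1$,
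\begin{equation}
\label{eq:upper}
\E^0\bigl(\Var\Phi\;1_{B\subseteq R}\bigr)\lesssim Vp^{|B|-1}\frac rK,\qquad
\Pr^*(B\subseteq R)\lesssim p^{|B|-1}\frac rK .
\end{equation}
Next, Eqs.~(\ref{eq:R1}) and~(\ref{eq:R3}) give
\[
\frac VK\lesssim\E^0\hat\Phi(j)^2\le\frac{\Lambda a}{\sqrt r}\,\E^0\bigl(\Var\Phi\;1_{j\in R}\bigr)+\frac{2\Lambda^2}r\,\E^0\bigl(\Var\Phi\;1_{j\text{ strong}}\bigr)+O(N^{-A}).
\]
The first term on the right is $\lesssim V/(K\Lambda)$ by Eq.~(\ref{eq:upper}), and is negligible. So $\Pr^*(j\text{ strong})\gtrsim\Lambda^{-2}r/K$, and the Chernoff bound gives (a).

By Eqs.~(\ref{eq:upper}) and~(\ref{eq:sparse}), the expected number of samples containing two given units is $\lesssim\Lambda^{20}pr$, hence at most $N^{-\epsilon/2}$. The number exceeds $k$ with probability at most $N^{-5}$, which gives (b).

An independent sample meets a given set of size $\lesssim r$ in more than $k$ units with probability $\lesssim r(rp)^k$, hence at most $N^{-9}$. Since $M\le N$, a union bound gives (c). It also bounds the failure probability of (d) by $(M^2N^{-9})^{k^2+1}$.
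\end{proof}

\section{Separating the hidden units}
\label{sec:separate}

The student now processes the response vectors without further queries. She joins two distinct samples if $|\langle U^\mu,U^\nu\rangle|\ge a^2/2$. For every choice of $k^2+1$ samples, called seeds, she computes the set $\mathcal C$ of samples joined to all the seeds. If $|\mathcal C|\ge r\Lambda^{17}$, she picks one seed $\nu$ and forms the candidate
\begin{equation}
\label{eq:candidate}
J=\sign Y,\qquad Y=\sum_{\mu\in\mathcal C}s_\mu U^\mu,\qquad s_\mu=\sign\langle U^\mu,U^\nu\rangle ,
\end{equation}
breaking ties arbitrarily.

\begin{lemma}\label{lem:cluster}
Suppose that the conclusions of Lemmas~\ref{lem:probe} and~\ref{lem:sets} hold. Every candidate differs from some $\pm T_j$ on at most a fraction $\Lambda^{-4}$ of $S$, and every $j$ occurs in this way.
\end{lemma}

\begin{proof}
Joined samples share a critical unit, because $\gamma<a^2/2$. Property (b) has the following consequence, which we use repeatedly.

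$(*)$ For any unit $j$ and sample $\nu$, at most $k|R_\nu|\lesssim r$ samples contain $j$ and meet $R_\nu\setminus\{j\}$.

Fix seeds with $m:=|\mathcal C|\ge r\Lambda^{17}$. Call a unit \emph{popular} if it lies in more than $k$ seeds. By (b), different popular units lie in different subsets of the seeds, so there are $O(1)$ of them. By (d), all but $k^2$ members of $\mathcal C$ meet all $k^2+1$ seeds using at most $k$ units. Each such member contains a popular unit. By $(*)$, a popular unit absent from some seed accounts for only $\lesssim r$ members. Therefore some unit $j$ lies in every seed. By (b) it is the only popular unit, so it lies in all but $k^2$ members of $\mathcal C$.

Put $b=\sum_{\mu\in\mathcal C}s_\mu\hat\Phi_\mu(j)$. By $(*)$, all but $\lesssim r$ members have $R_\mu\cap R_\nu=\{j\}$. For these, Lemma~\ref{lem:probe}(iv) gives $s_\mu\hat\Phi_\mu(j)\hat\Phi_\nu(j)\ge a^2/3$. Their terms in $b$ thus have a common sign and size at least $\Lambda^{-5}r^{-1/2}/6$. Each remaining term has size at most $2\Lambda r^{-1/2}$. Hence
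\begin{equation}
|b|\ge m\Lambda^{-5}r^{-1/2}/7 .
\end{equation}

Now write $Y-bT_j=\sum_\mu s_\mu Z^\mu$, where $Z^\mu=U^\mu-\hat\Phi_\mu(j)T_j$ has bounded entries. The members that omit $j$ change each entry of this sum by $O(1)$. For two distinct members containing $j$, Lemma~\ref{lem:probe} and (c) show that $\langle Z^\mu,Z^{\mu'}\rangle$ is $O(\Lambda\gamma)$ if they share no other unit, and $O(\Lambda^2/r)$ otherwise. By $(*)$ there are $\lesssim mr$ pairs of the second kind. It follows that
\begin{equation}
\frac{\langle Y-bT_j,Y-bT_j\rangle}{b^2}\lesssim\frac{m\Lambda^2+m^2\Lambda\gamma}{m^2\Lambda^{-10}/r}\le2\Lambda^{-5}.
\end{equation}
A site where $J$ differs from $\sign(b)T_j$ has $|Y_i-bT_{ji}|\ge|b|$. Such sites therefore form a fraction at most $\Lambda^{-4}$ of $S$.

Finally, given $j$, choose seeds in which $j$ is strong. Any other sample in which $j$ is strong belongs to $\mathcal C$, unless it shares a second unit with a seed. By (a) and $(*)$, $|\mathcal C|\ge r\Lambda^{17}$, so these seeds yield a candidate for $j$.
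\end{proof}

Distinct rows have overlap $o(1)$ on $S$ w.o.p. The student can therefore group the candidates by their absolute overlaps and keep one from each group. After relabeling and reversing hidden units, she has vectors $J_1,\dots,J_K$ with
\begin{equation}
\label{eq:approx}
\|J_j-T_j\|_2\le2\Lambda^{-2}\sqrt{|S|},
\end{equation}
in the unnormalized Euclidean norm.

\section{Steering and deductive read-out}
\label{sec:steer}

The estimates (\ref{eq:approx}) cover a vanishing fraction of the weights, but they suffice to control every hidden unit. Let $e_j$ be the standard basis of $\mathbb R^K$. The student finds a real $|S|\times K$ matrix $D$ such that
\begin{equation}
\label{eq:program}
|D_{ij}|\le2,\qquad\|D\|_{\rm op}\le3\sqrt{|S|},\qquad\bigl\||S|^{-1}D^\top J_j-e_j\bigr\|_2\le\Lambda^{-1}\quad\text{for all }j .
\end{equation}
Consider the matrix $D_0$ with columns $T_j$. W.o.p.\ it has $\|D_0\|_{\rm op}\le2\sqrt{|S|}$, since $K=o(|S|)$~\cite{Vershynin}. Hoeffding's inequality also gives $\||S|^{-1}D_0^\top T_j-e_j\|_2\lesssim\sqrt{K/|S|}$. By Eq.~(\ref{eq:approx}), the convex set (\ref{eq:program}) contains a ball of inverse polynomial radius around $D_0$. The ellipsoid method therefore finds a solution in polynomial time. Again by Eq.~(\ref{eq:approx}), every solution satisfies
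\begin{equation}
\label{eq:dual}
\bigl\||S|^{-1}D^\top T_j-e_j\bigr\|_2\le2\Lambda^{-1}.
\end{equation}

For a target state $y\in\{\pm1\}^K$, let $\xi(y)$ have independent spins. Their means are $(Dy)_i/(\sqrt K\ln N)$ on $S$, truncated to $[-1,1]$, and zero elsewhere. If $y$ is uniform, Hoeffding's inequality shows that w.o.p.\ no truncation occurs. With Eq.~(\ref{eq:dual}), it also gives for all $l$
\begin{equation}
\label{eq:margin}
(T\xi(y))_l=H\bigl(y_l+O(\Lambda^{-1}\ln N)\bigr)+O(\sqrt N\ln N)=H(y_l+o(1)),
\end{equation}
where $H=|S|/(\sqrt K\ln N)\ge N^{1/2+\epsilon/4}/\ln N$. Thus the hidden layer takes the state $y$ with a wide margin.

To read row $j$, the student draws a uniform $y$, obtains $y'$ by flipping $y_j$, and queries $\xi(y)$ and $\xi(y')$. She repeats this until the two labels differ. By Eqs.~(\ref{eq:R1}) and~(\ref{eq:concave}), $I_j(0)\ge I_j(p)\gtrsim1/K$, so $K\Lambda$ attempts suffice w.o.p.

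She then orders at random the sites where the two patterns differ. Flipping them in this order defines a path from $\xi(y)$ to $\xi(y')$. By Hoeffding's inequality for sampling without replacement, w.o.p.\ every field stays within $\sqrt N\ln N$ of the linear interpolation of its end values. By Eq.~(\ref{eq:margin}), each unit $l\ne j$ keeps the state $y_l$ along the whole path, with a field of size at least $H/2$.

The teacher now behaves as a single perceptron, and the deduction of Ref.~\cite{Zhou} applies. Bisection of the path finds two adjacent patterns with different labels in $\lceil\log_2N\rceil$ queries. Let $\xi^*$ be one of them. Its only critical unit is $j$, and this unit decides the label. Equation~(\ref{eq:flip}) becomes
\begin{equation}
T_{ji}=\pm\,\xi_i^*\,\sigma\bigl(\xi^{*(i)}\bigr),\qquad i=1,\dots,N,
\end{equation}
with a sign that does not depend on $i$. So $N$ further queries give the entire row up to sign, without error.

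Adding the costs of screening, probing, searching, bisection and read-out, the number of queries is at most
\begin{equation}
4M/p+M|S|+2K^2\Lambda+K\lceil\log_2N\rceil+KN=\bigl(1+O(N^{-\epsilon/20})\bigr)KN .
\end{equation}
The student gives up if she exceeds this budget. The running time is $N^{O(1/\epsilon^2)}$, the exponent coming from the enumeration of seeds. This proves Theorem~\ref{thm:layer}.

\section{Inference layer by layer}
\label{sec:layers}

Once a layer is known, the student can produce any state of it. Let $T$ be a random $K\times n$ sign matrix with $K\le n^{1-\epsilon}$ and $n\ge N^\epsilon$. For a unit vector $u$ and a column $c$, the second and fourth moments give $\E|u\cdot c|\ge1/\sqrt3$. Symmetrization and contraction~\cite{Vershynin} give
\[
\E\sup_{\|u\|_2=1}\bigl|\,\|T^\top u\|_1-\E\|T^\top u\|_1\bigr|\le4\sqrt{nK}=o(n).
\]
So with probability tending to one, $\|T^\top u\|_1\ge n\|u\|_2/2$ for all $u$. By the minimax theorem, every $y\in\{\pm1\}^K$ then satisfies
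\begin{equation}
\max_{x\in[-1,1]^n}\min_jy_j(Tx)_j=\min_{u_jy_j\ge0,\ \|u\|_1=1}\|T^\top u\|_1\ge\frac n{2\sqrt K}\ge\frac12n^{(1+\epsilon)/2}.
\end{equation}
Linear programming finds such an $x$. A pattern of independent spins with means $x_i$ has $\sign(T\xi)=y$ w.o.p. Composing these inversions through the known layers, the student evaluates $G_\ell$ at any point with one query to the teacher.

She now applies Theorem~\ref{thm:layer} to $\sigma,G_1,\dots,G_{L-2}$ in turn. Each of these networks satisfies its hypotheses, with $N_0,N_1,\dots,N_{L-2}$ in the role of $N$. After each step she makes the first entry of every recovered row positive and sorts the rows. This relabeling depends only on the layers already found, so the remaining weights are still independent fair signs. The last function $G_{L-1}$ is a single perceptron, which takes $N_{L-1}+O(\ln N)$ queries~\cite{Zhou}. All layers above the first cost $O(N_1^2+\ln N)=O(N^{-\epsilon}W)$ queries together. This proves the upper bound in Theorem~\ref{thm:main}.

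For the lower bound, fix the student's random choices. With $P$ queries she has at most $2^P$ possible outputs, and each is correct for at most $\prod_{\ell=1}^{L-1}2^{N_\ell}N_\ell!$ teachers. Her success probability is therefore at most $2^{P-W+O(N_1\ln N)}$. Since $W\ge NN_1$, Theorem~\ref{thm:main} follows.

\section{Discussion}

We have shown that the threshold for error-free active learning of random, polynomially tapering binary networks of fixed depth is $\alpha=1$, and that a polynomial-time student attains it. Breaking the symmetry among the hidden units takes only $o(W)$ queries, because it can be done on a small set of input sites that is nevertheless large enough to steer the hidden layer.

The result is asymptotic, and we have not optimized the exponents. The condition $K\le N^{1-\epsilon}$ plays two roles. It makes the critical sets of two patterns typically disjoint, and it allows $o(N)$ sites to control $K$ fields. Both arguments fail when $K$ is proportional to $N$, and we do not know whether $\alpha=1$ can be reached efficiently there. Another open question concerns noisy labels. Repeating each query $O(\ln N)$ times removes independent label noise, but we do not know whether a multi-layer teacher can be learned at the capacity of the label channel.

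\appendix

\section{Proof of Lemma~\ref{lem:self}}

Condition on the row products and treat the two sectors separately. Reversing one column of $T$ and the same site of $\xi$ exchanges the sectors, so we may assume $\prod_i\xi_i=1$. The matrix $T$ is uniform on a product $\Omega$ of half-cubes. For $X\in\Omega$ let $f(X)$ be $F$ evaluated at the row sums of $X$.

An orthonormal basis on $\Omega$ is given by the monomials $X^E=\prod_j\prod_{i\in E_j}X_{ji}$, where one set $E_j$ with $|E_j|\le n/2$ is chosen from each complementary pair. Call $d=\sum_j|E_j|$ the degree. Averaging over the sector gives
\begin{equation}
\label{eq:survive}
\E_\xi\bigl(F(T\xi)\xi^B\bigr)=\sum_{E:\ E_1\triangle\cdots\triangle E_K\in\{B,B^c\}}\hat f(E)\,T^E .
\end{equation}
The term of degree zero is $1_{B=\emptyset}\E f$. Since $f$ is symmetric within each row, $|\hat f(E)|$ depends only on the sizes $|E_j|$. So Eq.~(\ref{eq:survive}) retains at most a fraction $\theta_d$ of the squared coefficients of degree $d$. Here $\theta_d$ is the largest probability that independent uniform sets of given sizes, summing to $d$, have symmetric difference $B$ or $B^c$.

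Conditioning on all but one nonempty set shows that $\theta_d\le2/n$ for $d\ge1$. Next, for any fixed integer $b$, we have $\theta_d=O(n^{-b/2})$ uniformly in $d>b^2$. Indeed, if some set has size at least $b$, the probability is at most $2/\binom nb$. Otherwise we condition on all but $b$ nonempty sets, whose total size $d'$ lies between $b$ and $b^2$. To produce a prescribed symmetric difference, which must have size at most $d'$, each chosen element has to lie in it or be chosen again. Only $O(n^{d'/2})$ of the $\asymp n^{d'}$ choices do so.

For large $b$, Markov's inequality now bounds the part of Eq.~(\ref{eq:survive}) of degree above $b^2$ by $N^{-A}$, except with probability $N^{-A}$. Polynomials of degree at most $b^2$ have the same second and $q$th moments on $\Omega$ as on the full cube, because $qb^2<n$. So Eq.~(\ref{eq:bonami}) applies to them. Let $f_0$ be the part of $f$ of degree at most $b^2$. The terms of Eq.~(\ref{eq:survive}) with $1\le d\le b^2$ then sum to $\lesssim n^{-1/2}\|f_0\|_2$ in absolute value, w.o.p. Finally,
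\[
\|f_0\|_2^2=\E(ff_0)\le\|f\|_{q/(q-1)}\|f_0\|_q\lesssim\|f\|_1^{1-1/q}\|f\|_\infty^{1/q}\|f_0\|_2 .
\]
As $q\ge\ln N$ and $\|f\|_\infty\le N^{O(1)}$, this gives $\|f_0\|_2\lesssim\|f\|_1+N^{-A}$. \qed

\section{Proof of Lemma~\ref{lem:regular}}

In this appendix we write $g=G_\ell$, $n=N_\ell$, $T=T^{\ell+1}$ and $G=G_{\ell+1}$, where $G_L$ is the identity. Thus $g(\xi)=G(\sign T\xi)$, and we must prove the lemma for $g$.

\subsection{The bound (\ref{eq:R3})}

Let $P_\pm$ be the fraction of inputs on which $\Phi=\pm1$. For $B\ne\emptyset$ we always have $|\hat\Phi(B)|\le2\min P_\pm\le\Var\Phi$. This suffices if $pn\le\Lambda$. Otherwise $|R|\ge r/2\ge\Lambda/2$ w.o.p. Condition on $R$ and on the spins and columns outside $R$. Apply Lemma~\ref{lem:self} to the columns in $R$, with $F$ the indicator of either label. The empty set gives $[F]\le2P_\pm+N^{-A}$. The set $B$ then gives $|\hat\Phi(B)|\lesssim r^{-1/2}P_\pm+N^{-A}$. So Eq.~(\ref{eq:R3}) holds w.o.p.\ over $T$ and the restriction jointly. Markov's inequality yields the statement for a typical $T$.

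\subsection{The induction for (\ref{eq:R1}) and (\ref{eq:R2})}

We use downward induction on $\ell$, for all $\eta>0$. For $\ell=L-1$, the function $g$ is a majority up to signs. Its squared coefficients of each odd degree $d\le n$ sum to at least a constant times $d^{-3/2}$, and $V_g(p)=O(\min(p\sqrt n,\sqrt p))$~\cite[Chaps.~2 and~5]{ODonnell}. Hence $pV_g'(p)\asymp V_g(p)\asymp\min(p\sqrt n,\sqrt p)$ for $p\le1/2$. Both bounds follow because $I_i^g=V_g'/n$.

For $\ell\le L-2$ we have $n\ge N^\epsilon$, and we may assume $\eta\le\epsilon$. We show below that for $1/n\le p\le N^{-\eta}$, with probability tending to one and for all $i$,
\begin{align}
V_g(p)&\lesssim V_G(\sqrt p),\label{eq:Ba}\\
I_i^g(0)&\lesssim V_G(n^{-1/2}),\label{eq:Bb}\\
I_i^g(p)&\gtrsim\Theta:=V_G(\sqrt p)/(pn).\label{eq:Bc}
\end{align}
These give Eq.~(\ref{eq:R1}) for $p\ge1/n$. For $p<1/n$ they give
\[
I_i^g(p)\ge I_i^g(1/n)\gtrsim V_G(n^{-1/2})\gtrsim V_g'(0)/n\ge V_g(p)/(pn).
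\]
They also give $V_g(1/n)\ge V_g'(1/n)/n\gtrsim V_G(n^{-1/2})\gtrsim I_i^g(0)$, which is Eq.~(\ref{eq:R2}).

\subsection{The upper bounds (\ref{eq:Ba}) and (\ref{eq:Bb})}

Flipping $d\le n/2$ of $n$ fair signs changes their sum from $x+x'$ to $x-x'$, with $x$ and $x'$ independent. The two sums fail to have the same nonzero sign with probability
\begin{equation}
\label{eq:switch}
\Pr(|x|\le|x'|)=O\bigl(\sqrt{(d+1)/n}\bigr).
\end{equation}
Now $V_g(p)$ is twice the probability that $g$ changes when each spin is resampled with probability $p$. W.o.p.\ this flips $d\lesssim pn$ spins. Given the two patterns, the hidden state is uniform over the randomness of $T$, and its units switch independently with probability $\lesssim\sqrt p$. By Eq.~(\ref{eq:concave}), $\E_TV_g(p)\lesssim V_G(\sqrt p)$. Markov's inequality gives Eq.~(\ref{eq:Ba}).

For the rest of the proof fix a site $i$. Let $c$ be column $i$ of $T$, and let $\zeta$ be the fields produced by the other $n-1$ columns. We apply Lemma~\ref{lem:self} to those columns, conditionally on $c$. As $n-1$ is even, the $\zeta_j$ are symmetric and independent within a sector. The probability $\omega_j$ that $\zeta_j=0$ equals a common value $\omega\asymp n^{-1/2}$ in one sector, which depends on $j$, and is zero in the other. All the following estimates hold w.o.p., hence for every $i$.

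We have $I_i^g(0)=\E_\xi F$, where $F$ indicates that $G(\sign(\zeta+c))\ne G(\sign(\zeta-c))$. Let $Q(c)$ be the mean of $F$ in a sector. Averaging over $c$ gives $\E Q\le V_G(2\omega)/2\le V_G(\omega)$. For given $\zeta$, the function $F$ depends only on those $c_j$ with $\zeta_j=0$. By the Cauchy--Schwarz inequality, its Fourier coefficients in $c$ therefore satisfy $\hat Q(B)^2\le\omega^{|B|}\E_\zeta\hat F(B)^2$. Equation~(\ref{eq:bonami}) gives
\[
\|Q-\E Q\|_q^2\le q\omega\,\E Q\le qV_G(\omega)^2 .
\]
So $Q\lesssim V_G(n^{-1/2})$ w.o.p., and Lemma~\ref{lem:self} gives Eq.~(\ref{eq:Bb}).

\subsection{The lower bound (\ref{eq:Bc})}

We construct a test function of low degree that correlates with $\partial_ig$. Let $\mathcal N$ be the operator that averages over resampling each sign with probability $t=p\ln^2N$. For a single field, regarded as a sum of $n-1$ signs, let $\delta$ indicate that it vanishes. Let $\bar\delta\in\{0,\omega\}$ be the mean of $\delta$ given the residue modulo $4$. With $\sign0=0$ and $\lambda=1-\sqrt p$, define two functions of the field,
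\[
u=\lambda\,\mathcal N\sign,\qquad v=\mathcal N(\delta-\bar\delta).
\]
The function $u$ is odd. The function $v$ is even, and it has mean zero in each residue class because its coefficients on the empty and the full set vanish. So $1,u,v$ are orthogonal in each class. In each class we also have, for a constant $C$,
\begin{equation}
\label{eq:uv}
|u|\le\lambda,\qquad\E(u\cdot\sign)\ge1-C\sqrt t,\qquad v(0)\asymp(tn)^{-1/2},\qquad\E v^2=O\bigl(1/(n\sqrt t)\bigr).
\end{equation}
The second bound follows from Eq.~(\ref{eq:switch}), since conditioning on a class at most doubles a probability. For the last two, note that $\mathcal N\delta$ is a point probability for a difference of two independent binomial variables of total variance $\asymp tn$. It is $O((tn)^{-1/2})$ everywhere. It has exactly this order at zero field, where the two variables have the same law. Moreover $\omega=o((tn)^{-1/2})$ and $\E|v|=O(\omega)$.

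The test function is
\begin{equation}
\phi(\zeta)=\sum_jc_jv(\zeta_j)\,\partial_jG\bigl(u(\zeta)\bigr)=\sum_B\hat G(B)\sum_{j\in B}c_jv(\zeta_j)\prod_{l\in B\setminus j}u(\zeta_l).
\end{equation}
It is bounded by $N_{\ell+1}$, and it is even because $G$ is odd. The terms indexed by $(B,j)$ are orthogonal in each sector. So Eqs.~(\ref{eq:uv}) and~(\ref{eq:concave}) give
\begin{equation}
\label{eq:norm}
[\phi^2]=O\bigl(V_G'(\sqrt p)/(n\sqrt t)\bigr)=O(\Theta).
\end{equation}

Let $\Psi(\zeta)=G(\sign(\zeta+c))$, which is $g$ at $\xi_i=1$. Within a sector put $m_l=c_l\omega_l$ and $w_l=\E(u(\zeta_l)\sign\zeta_l)$. Independence of the fields gives
\begin{equation}
\label{eq:corr}
\E(\Psi\phi)=v(0)\sum_B\hat G(B)\,\partial_BG(m)\sum_{j\in B}\omega_j\prod_{l\in B\setminus j}w_l .
\end{equation}
First replace $\partial_BG(m)$ by $\hat G(B)$. All terms are then nonnegative, and the average over the two sectors is at least $\frac12\omega v(0)V_G'(C\sqrt t)$. This is $\gtrsim\Theta$ by the induction hypothesis (\ref{eq:R1}) for $G$ at $C\sqrt t$, summed over $j$.

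By the Cauchy--Schwarz inequality, the replacement costs at most $\omega v(0)\bigl(V_G'(\sqrt p)\,\Delta\bigr)^{1/2}$, where
\[
\Delta=\sum_B|B|\lambda^{|B|-1}\bigl(\partial_BG(m)-\hat G(B)\bigr)^2 .
\]
Apply Eq.~(\ref{eq:bonami}) in the variables $c$ to each term. The triangle inequality and the binomial theorem give
\[
\|\Delta\|_{q/2}\le\sum_B\hat G(B)^2|B|\Bigl((\lambda+q\omega^2)^{|B|-1}-\lambda^{|B|-1}\Bigr)=O\Bigl(\frac{q\omega^2}{\sqrt p}\,V_G'(\sqrt p/4)\Bigr).
\]
Since $\omega^2/\sqrt p=O(n^{-1/2})$, the cost is $\lesssim n^{-1/4}\Theta$ w.o.p. Therefore $[\Psi\phi]\gtrsim\Theta$.

We now pass to the actual matrix by Lemma~\ref{lem:self}. By Eq.~(\ref{eq:norm}), the error for $\Psi\phi$ is $\lesssim\sqrt{\Theta/n}$. This is negligible, because $n\Theta\ge p^{-1/2}\ge N^{\eta/2}$. Since $g$ is odd, the even part of $\Psi$ is $\partial_ig$. As $\phi$ is even, w.o.p.
\begin{equation}
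\label{eq:final}
\E_\xi(\phi\,\partial_ig)\gtrsim\Theta,\qquad\E_\xi\phi^2=O(\Theta).
\end{equation}

Finally, regard $\phi$ as a function of the signs $T_{ji'}\xi_{i'}$. It is the image under $\mathcal N$ of a function bounded by $N_{\ell+1}$. Its part of degree above $1/p$ therefore has norm at most $N_{\ell+1}e^{-\ln^2N}$. By Markov's inequality, w.o.p.\ $\phi$ is within $N^{-A}$ in mean square of a polynomial in $\xi$ of degree at most $1/p$. By Eq.~(\ref{eq:final}) and the Cauchy--Schwarz inequality, the squared coefficients of $\partial_ig$ up to that degree sum to $\gtrsim\Theta$. Each of them enters $I_i^g(p)$ with weight at least $(1-p)^{1/p}\ge1/4$. This proves Eq.~(\ref{eq:Bc}). \qed

\end{document}
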